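# The Spectral Gap Is the Breakdown Point of Few-Label Graph-Based Semi-Supervised Learning under Class Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— Unlabeled data collected in the open contain instances of unknown categories. Existing analyses bound the resulting invasion error for particular methods, but do not say how much of it is unavoidable. We answer this question in a transductive graph model. Each of $K$ target categories is a cluster with spectral gap at least $\gamma$, no edge joins two target categories, and a proportion at most $\eta$ of the pool consists of unknown instances with arbitrary edges. Let $\rho=\frac{\eta}{1-\eta}\cdot\frac{1-\gamma}{\gamma}$. In the limit of a large label budget that does not grow with the pool, the minimax error lies between $(1-\frac1{K-1})\min\{1,\rho\}$ and $(1-\frac1K)\min\{1,\rho\}$. Its supremum over $K$ is therefore exactly $\min\{1,\rho\}$. For every $K\ge2$, random guessing can be beaten in the worst case if $\eta<\gamma$, and cannot if $\eta>\gamma$. A polynomial-time algorithm approaches the upper bound, even when unknown instances form the majority. For $K\geq3$ and $\gamma<1/2$, an error of the same order persists when the number of labels is a small constant fraction of the pool size.**

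***Index Terms*—Semi-supervised learning, class distribution mismatch, minimax risk, spectral gap, semidefinite programming.**

## I. Introduction

Semi-supervised learning (SSL) replaces labels by structure in unlabeled data. Much of its modern theory describes this structure by a graph, in which two instances are adjacent if they are close or can produce the same augmented view. When each category is well connected and different categories are separated, a few labels classify an arbitrarily large pool [1]–[3].

A pool collected in the open also contains categories that the labeled data lack. This situation is called class distribution mismatch, and it can make SSL worse than supervised learning [4]. Consider a pool for separating horses from donkeys that also contains mules. No horse need be adjacent to a donkey, but the mules connect the two categories. A learner that removes enough instances to disconnect them again may cut the graph in the wrong place.

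Du et al. [5] split the error under mismatch into a *pseudo-labeling error* and an *invasion error*. Their bound on the invasion error vanishes when unknown instances receive zero weight. They also note that a learner cannot tell in advance which instances these are, and they experiment with mismatch proportions from 0% to 100%. Their work raises two questions. How much invasion error remains under the best possible method? At what mismatch proportion does the pool become useless?

We answer both questions in the graph model, for label budgets that do not grow with the pool. The answers depend on the ratio between the odds of the mismatch proportion $\eta$ and the odds of the spectral gap $\gamma$:

$$\rho=\frac{\eta/(1-\eta)}{\gamma/(1-\gamma)}. \tag{1}$$

Our contributions are the following.

i) We give a polynomial-time algorithm with expected error at most $(1-1/K)\rho+2\mu/\gamma+\varepsilon$ on the target instances of the pool. Here $\mu$ is the fraction of target instances that must be removed to separate the categories. The number of labels is independent of the pool size, and the edges of unknown instances are unrestricted.

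ii) For $\mu=0$ and any fixed label budget, we prove that every learner has worst-case error at least $(1-1/(K-1))\min\{1,\rho\}$. If $\eta>\gamma$, no learner beats random guessing. Thus the breakdown point is exactly $\gamma$.

iii) For $K\ge3$ and $\gamma<1/2$, we show that reducing the worst-case error below $\frac14\min\{1,\rho\}$ by a fixed amount requires a number of labels linear in the pool size.

Section II reviews related work. Section III states the model and the bounds, Section IV gives the algorithm, and Section V concludes. All proofs are in the appendices.

## II. Related Work

### A. Traditional SSL Methods

Label propagation [6] spreads labels along the edges of a similarity graph. Consistency methods such as FixMatch [7] ask for equal predictions on views of the same instance. Both treat an edge as evidence that its endpoints share a label. An edge incident to an unknown instance carries no such evidence.

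### B. SSL under Class Distribution Mismatch

Many methods detect unknown instances and reduce their weights [5], [8], [9]. The accompanying analyses concern particular objectives, namely a bi-level weighting problem [8], stochastic gradient training on selected data [10], and weighted pseudo-label training [5]. We instead optimize over all learners, so our lower bounds apply to every detection or weighting rule that works from the graph and the labels.

### C. Theory of SSL

Balcan et al. [1], Wei et al. [2], and HaoChen et al. [3] derive guarantees from expansion and separation when all unlabeled data follow the target distribution. Charikar et al. [11] introduced learning from a large untrusted sample and a small trusted one, with applications that include randomly generated planted partitions. Bressan et al. [12] use queries to recover corrupted vertices of a graph, under a bound on the boundary of the corrupted set. In our model the clusters need not be random, that boundary is unrestricted, and labels are sampled passively. To our knowledge, neither the breakdown point nor the minimax error was known in this setting.

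Our proofs build on several earlier ideas.

- Lemma 1 is a vector form of the eigenvalue bounds for nonadjacent sets due to Hoffman and Haemers [13].
- Comparing correlation along edges with global correlation is a standard way to round semidefinite programs [14]. It was applied to independent sets in expanders in [15].
- Correcting a predictor against test functions follows [16], [17]. Obtaining such tests from a large eigenvalue is familiar from robust estimation [11], [18].
- The graphs in Theorem 2 are product graphs of the kind studied in [19], [20].

The new step is to normalize the semidefinite solution by a learned estimate of the target density. This gives the sharp constant without identifying the target instances or their clusters.

## III. Minimax Analysis of the Invasion Error

Subsection III-A defines the problem, and Subsection III-B explains where the threshold comes from. Subsections III-C to III-E state the bounds. Table I collects the notation.

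TABLE I: List of notations.

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $V$, $n$ | Pool and its size | $S$, $s$ | Target instances and their number |
| $K$ | Number of target categories | $L$ | Bound on the number of clusters |
| $\eta$ | Bound on the mismatch proportion | $r$, $B$ | $\eta/(1-\eta)$ and $1+r$ |
| $\gamma$, $\lambda$ | Spectral gap and $1-\gamma$ | $\mu$ | Separation defect |
| $\kappa$ | $1-1/K$ | $c$ | $\kappa+\gamma/K=\gamma+\lambda\kappa\le1$ |

### A. Preliminaries and Problem Definition

**Preliminaries.** The pool is a finite set $V$ with an undirected graph $G$. We write $x\sim x'$ if $x$ and $x'$ are adjacent or equal. The symbol $\operatorname{avg}_C$ denotes the uniform average over a set $C$. For vectors, $|\cdot|$ is the Euclidean norm and $e_i$ is the $i$th standard basis vector.

**Definition 1.** A set $C\subseteq V$ is a *cluster with gap $\gamma$* if there is a symmetric stochastic matrix $W$ on $C$ such that $W(x,x')=0$ unless $x\sim x'$, and all eigenvalues of $W$ on the orthogonal complement of the constants lie in $[0,1-\gamma]$.

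For example, let $\mathcal A(z|x)$ be the probability that augmenting $x$ produces the view $z$, and join instances that can share a view. The matrix

$$W(x,x')=\sum_z\frac{\mathcal A(z|x)\,\mathcal A(z|x')}{\sum_{x''\in C}\mathcal A(z|x'')}$$

is symmetric, stochastic, and positive semidefinite, so $\gamma$ can be taken to be its usual spectral gap. For a connected weighted graph with Laplacian $\Lambda$, one may take $W=I-\Lambda/\|\Lambda\|$. Then $\gamma$ is the ratio of the smallest to the largest nonzero eigenvalue of $\Lambda$.

**Problem Definition.** Fix $\eta\in(0,1)$, $\gamma\in(0,1]$, $\mu\in[0,1]$, and integers $L\ge K\ge2$. A *task* consists of $G$, a target set $S\subseteq V$, and labels $y:S\to[K]$. The instances in $V\setminus S$ belong to unknown categories.

**Assumption 1.**

i) *Mismatch:* $s\ge(1-\eta)n$.

ii) *Connectivity:* $S$ can be partitioned into at most $L$ clusters with gap $\gamma$.

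iii) *Separation:* there is $S_0\subseteq S$ with $|S_0|\ge(1-\mu)s$ such that no edge joins two instances of $S_0$ with different labels.

The learner receives $G$, the parameters, and $m$ independent labeled instances $(x,y(x))$ with $x$ uniform on $S$. It is not given $S$, $S_0$, the clusters, or their matrices $W$. It outputs $h:V\to[K]$, whose *SSL error* is

$$\operatorname{err}(h)=\operatorname{avg}_S\mathbf 1\{h(x)\ne y(x)\}.$$

Since the labels are deterministic, this is also its excess risk.

### B. Excess Risk Analysis

To isolate the invasion error, let $\mathcal T(\eta,\gamma,K)$ be the set of tasks, of all sizes, that satisfy Assumption 1 with $\mu=0$ and in which each nonempty category is one cluster. Define

$$\mathcal E_m=\inf_{\text{learner}}\ \sup_{\mathcal T(\eta,\gamma,K)}\mathbb E\operatorname{err}(h),\qquad \mathcal E_\infty=\lim_{m\to\infty}\mathcal E_m. \tag{2}$$

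Learners may be randomized. The limit exists because $\mathcal E_m$ is nonincreasing.

A learner that knew $S$ could label the connected components of $G[S]$, with expected error at most $K/m$. Hence $\mathcal E_\infty$ is due entirely to the unknown instances. We call it the *minimax invasion error*.

The following lemma limits how a rival explanation of the graph can divide a true cluster.

**Lemma 1.** *Let $C$ be a cluster with gap $\gamma$. Let $f:C\to\mathbb R^K$ be random with finite second moments, and put $t(x)=\sum_if_i(x)$. Suppose that $\mathbb E[f(x)\cdot f(x')]=\mathbb E[t(x)t(x')]$ whenever $x\sim x'$. Then*

$$c\,\mathbb E(\operatorname{avg}_Ct)^2\le\gamma\,\mathbb E|\operatorname{avg}_Cf|^2+\lambda\kappa\operatorname{avg}_C\mathbb E\,t^2. \tag{3}$$

***Remark* 1.** Suppose that a rival labeling keeps a fraction $\theta$ of $C$ and declares the rest unknown. Suppose also that it divides the kept part evenly among the $K$ categories, with no edges between them. Let $f$ be its one-hot encoding, with $f=0$ on the discarded part. Then (3) gives $\theta\le1-\gamma$.

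Thus a labeling unrelated to the truth must discard a fraction $\gamma$ of the cluster. This suggests the threshold $\eta=\gamma$. It does not prove it, because a rival may concentrate its discarded instances on $S$.

### C. Upper Bound for SSL Error

**Theorem 1.** *(Polynomial-time upper bound). Let $\varepsilon\in(0,1)$. On every task satisfying Assumption 1, the algorithm of Section IV achieves*

$$\mathbb E\operatorname{err}(h)\le\underbrace{\frac{2\mu}{\gamma}}_{\textit{Pseudo-labeling error}}+\underbrace{\Big(1-\frac1K\Big)\rho}_{\textit{Invasion error}}+\ \varepsilon. \tag{4}$$

*It uses $O(L^6B^{15}(\gamma\varepsilon)^{-20})$ labels and runs in time polynomial in $n$, $L$, $B$, $1/\gamma$, and $1/\varepsilon$.*

***Remark* 2.** We name the two terms after the decomposition in [5].

i) *Pseudo-labeling error.* This term comes from edges between target categories. It does not depend on the mismatch proportion.

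ii) *Invasion error.* This term does not depend on the number of unknown categories or on their edges. Each unknown instance may be adjacent to the whole pool. There is also no barrier at $\eta=1/2$.

The exponents in the label bound have not been optimized.

### D. Lower Bound for SSL Error

**Theorem 2.** *(Lower bound for any fixed label budget). For every $m$:*

*i) if $K\ge2$ and $\eta>\gamma$, then $\mathcal E_m=1-1/K$;*

*ii) if $K\ge3$, then $\mathcal E_m\ge\big(1-\frac1{K-1}\big)\min\{1,\rho\}$.*

Random guessing has error $1-1/K$, and $\rho<1$ is equivalent to $\eta<\gamma$. Theorems 1 and 2 therefore give our main conclusion.

**Corollary 1.** *For every $K\ge2$,*

$$\Big(1-\frac1{K-1}\Big)\min\{1,\rho\}\le\mathcal E_\infty\le\Big(1-\frac1K\Big)\min\{1,\rho\}. \tag{5}$$

*Moreover, $\mathcal E_\infty<1-1/K$ if $\eta<\gamma$, and $\mathcal E_\infty=1-1/K$ if $\eta>\gamma$. Finally,*

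$$\sup_K\mathcal E_\infty=\min\Big\{1,\ \frac{\eta(1-\gamma)}{(1-\eta)\gamma}\Big\}. \tag{6}$$

***Remark* 3.** With ten categories, $\gamma=0.9$, and 60% mismatch, (5) places the minimax invasion error between 14.8% and 15%.

The proof also explains formula (1). To make a group of target categories indistinguishable, slightly more than $\gamma/(1-\gamma)$ unknown instances per member of the group suffice. The pool may contain $\eta/(1-\eta)$ unknown instances per target instance. It can therefore confuse a group whose share of the target is almost $\min\{1,\rho\}$.

In the construction, the unknown instances themselves form one cluster with gap $\gamma$. A single well-connected unknown category is enough.

### E. Lower Bound with Linearly Many Labels

The pools in Theorem 2 have size doubly exponential in $m$. A second construction removes this restriction, at the cost of a constant factor.

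**Theorem 3.** *(Lower bound for a linear label budget). Let $K\ge3$, $\gamma<1/2$, and $\varepsilon>0$. There is $c_0=c_0(\eta,\gamma,\varepsilon)>0$ such that the following holds for infinitely many $n$. For every learner with $m\le c_0n$ labels, some task of size $n$ in $\mathcal T(\eta,\gamma,K)$ has*

$$\mathbb E\operatorname{err}(h)\ge\frac12\min\Big\{1,\frac r{2\gamma}\Big\}-\varepsilon\ge\frac14\min\{1,\rho\}-\varepsilon. \tag{7}$$

*The same holds for $K=2$ if $r>2\gamma$.*

**Summary of Theorems 1–3.** On the tasks $\mathcal T(\eta,\gamma,K)$, any fixed error above $\kappa\min\{1,\rho\}$ is attainable with a number of labels independent of the pool size. For $K\ge3$ and $\gamma<1/2$, any fixed error below $\frac14\min\{1,\rho\}$ requires linearly many labels.

## IV. Application

This section gives the algorithm of Theorem 1. Set

$$\delta=\frac{\gamma\varepsilon}{20},\qquad\sigma=\frac{\delta^3}{LB^2},\qquad T=\Big\lceil\frac{4B}{\sigma^2\delta}\Big\rceil,\qquad m_0=\Big\lceil\frac{32B^2}{\sigma^4\delta}\Big\rceil.$$

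Equip the space of functions $V\to\mathbb R^K$ with the inner product $\langle\phi,\psi\rangle=\operatorname{avg}_V\phi(x)\cdot\psi(x)$ and its norm $\|\cdot\|$. The *target density* is

$$a^*(x)=\frac ns\,e_{y(x)}\quad(x\in S),\qquad a^*(x)=0\quad(x\notin S).$$

It satisfies $\|a^*\|^2=n/s\le B$. Also $\langle a^*,\psi\rangle=\operatorname{avg}_S\psi_{y(x)}(x)$, so labeled data give an unbiased estimate of any linear functional of $a^*$.

The algorithm maintains an estimate $p$ of $a^*$ in the convex set $\mathcal P=\{p\ge0:\|p\|^2\le B\}$. It starts at $p=0$ and repeats the following three steps for $T$ rounds.

**Pseudo-Labels and Weights.** Put

$$P(x)=\sum_ip_i(x),\qquad w(x)=\frac1{P(x)+\delta},\qquad h(x)\in\arg\max_ip_i(x),$$

and let $q(x)=w(x)p_{h(x)}(x)$ be the confidence of the pseudo-label.

**Testing the Estimate against the Graph.** Consider random functions $a,b:V\to\mathbb R^K$, and write $A(x)=\sum_ia_i(x)$ and $u(x)=\sum_ib_i(x)$. They stand for a candidate target density and its separated part. Call $(a,b)$ *feasible* if:

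- **(C1)** $\mathbb E[b(x)\cdot b(x')]=\mathbb E[u(x)u(x')]$ whenever $x\sim x'$;
- **(C2)** $\mathbb E[b(x)\cdot b(x')]\le\mathbb E[a(x)\cdot a(x')]$ for all $x,x'$;
- **(C3)** $\mathbb Eu(x)^2\le B\,\mathbb EA(x)$ and $0\le\mathbb Eu(x)\le\mathbb EA(x)\le B$ for all $x$;
- **(C4)** $\operatorname{avg}_V\mathbb Eu\ge1-\mu$ and $\mathbb E\|a\|^2\le B$.

By Assumption 1, the deterministic pair $(a^*,a^*\mathbf 1_{S_0})$ is feasible.

The constraints are linear in the second-moment matrix of $(1,a,b)$. Every positive semidefinite matrix with first diagonal entry 1 is such a matrix, for a Gaussian $(a,b)$. The feasible moment matrices therefore form the feasible set of a semidefinite program. This set is compact by (C2) and (C4).

Let $\Sigma$ be the self-adjoint operator defined by $\langle\psi,\Sigma\psi\rangle=\mathbb E\langle a-p,\psi\rangle^2$. It is affine in the moment matrix, so the minimax theorem gives

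$$\min_{\text{feasible}}\|\Sigma\|_{\rm op}=\max_{\Theta\succeq0,\ \operatorname{tr}\Theta=1}\ \min_{\text{feasible}}\operatorname{tr}(\Theta\Sigma). \tag{8}$$

Solving both sides approximately yields one of two outcomes, each of which defines an orthonormal set $\Psi$.

*Case A: a feasible pair with $\|\Sigma\|_{\rm op}\le\sigma^2$.* Put $v(x)=\mathbb Eu(x)$ and

$$\phi_i(x)=\gamma\big(\mathbf 1\{h(x)=i\}-q(x)\big)+2c\,w(x)v(x)-\lambda\kappa B\,w(x)^2P(x). \tag{9}$$

Let $\Psi=\{\phi/\|\phi\|\}$, or $\Psi=\emptyset$ if $\phi=0$.

*Case B: an operator $\Theta\succeq0$ of trace 1 with $\operatorname{tr}(\Theta\Sigma)\ge\sigma^2/2$ for every feasible pair.* From an orthonormal eigenbasis of $\Theta$, let $\Psi$ contain the vectors with eigenvalue at least $\sigma^2/(8B)$.

**Updating the Estimate.** Draw $m_0$ fresh labeled instances. For $\psi\in\Psi$, let $\hat e_\psi$ be the empirical mean of $\psi_{y(x)}(x)$. Replace $p$ by the projection onto $\mathcal P$ of

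$$p+\sum_{\psi\in\Psi}\big(\hat e_\psi-\langle p,\psi\rangle\big)\psi. \tag{10}$$

The output is the classifier $h$ of a uniformly random round.

The next lemma shows that, in Case A, a large error forces $\phi$ to distinguish $p$ from the truth.

**Lemma 2.** *Under Assumption 1, in Case A,*

$$\langle p-a^*,\phi\rangle\ge\gamma\big(\operatorname{err}(h)-\kappa\rho\big)-2\mu-5\delta. \tag{11}$$

## V. Conclusions

For separated, well-connected categories and a label budget independent of the pool size, SSL breaks down when the mismatch proportion passes the spectral gap. Below this point, the worst-case invasion error over all numbers of categories equals the odds ratio $\rho$. A polynomial-time learner approaches this value.

**Limitations.** The model is transductive, and the learner sees only the graph and the labels. Further features could make unknown instances easier to detect. The algorithm is not intended to be practical, and we report no experiments. For $K=2$, the breakdown point is exact, but the lower bound in (5) is zero. We do not claim that the term $2\mu/\gamma$ is sharp. The exact threshold for label budgets that grow polynomially with the pool remains open.

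## Appendix I: Proof of Lemma 1

For a scalar or vector function $g$ on $C$, put

$$W[g]=\frac1{|C|}\sum_{x,x'\in C}W(x,x')\,g(x)\cdot g(x').$$

Splitting $g$ into its mean and its mean-zero part, Definition 1 gives

$$|\operatorname{avg}_Cg|^2\le W[g]\le\gamma|\operatorname{avg}_Cg|^2+\lambda\operatorname{avg}_C|g|^2. \tag{12}$$

Take $g=f-(t/K)\mathbf 1$. Then

$$g(x)\cdot g(x')=f(x)\cdot f(x')-t(x)t(x')/K.$$

When $x\sim x'$, the expectation of this quantity is $\kappa\,\mathbb E[t(x)t(x')]$. Hence $\mathbb EW[g]=\kappa\,\mathbb EW[t]$ and $\mathbb E|g(x)|^2=\kappa\,\mathbb Et(x)^2$.

Apply the left inequality of (12) to $t$ and the right inequality to $g$:

$$\kappa\,\mathbb E(\operatorname{avg}_Ct)^2\le\gamma\,\mathbb E\Big[|\operatorname{avg}_Cf|^2-\frac{(\operatorname{avg}_Ct)^2}K\Big]+\lambda\kappa\operatorname{avg}_C\mathbb Et^2.$$

Since $c=\kappa+\gamma/K$, this is (3). ∎

## Appendix II: Proof of Lemma 2

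All expectations here are over the feasible pair $(a,b)$. In Case A,

$$\mathbb E\langle a-p,\psi\rangle^2\le\sigma^2\|\psi\|^2\quad\text{for every }\psi. \tag{13}$$

Taking $\psi_i(x)=\operatorname{sign}(\mathbb EA(x)-P(x))$ for all $i$, and using Jensen's inequality, we obtain

$$\operatorname{avg}_V|\mathbb EA-P|\le\sigma\sqrt K\le\delta^3/B^2. \tag{14}$$

**Step 1: the cluster inequality.** By (C1), Lemma 1 applies on each cluster $C$ to $f=wb$ and $t=wu$. By (C2) and $w>0$,

$$\mathbb E|\operatorname{avg}_Cwb|^2\le\mathbb E|\operatorname{avg}_Cwa|^2.$$

Use $z^2\ge2z-1$ on the left of (3), and sum over the clusters with weights $|C|/s$. This gives

$$c\,(2\operatorname{avg}_Swv-1)\le\gamma\sum_C\frac{|C|}s\mathbb E|\operatorname{avg}_Cwa|^2+\lambda\kappa\operatorname{avg}_Sw^2\,\mathbb Eu^2. \tag{15}$$

**Step 2: the first term on the right.** The $i$th coordinate of $\operatorname{avg}_Cw(a-p)$ equals $\langle a-p,\psi\rangle$ for $\psi=(n/|C|)\,w\mathbf 1_Ce_i$. Since $w\le1/\delta$, we have $\|\psi\|^2\le n/(|C|\delta^2)$. By (13),

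$$\sum_C\frac{|C|}s\mathbb E|\operatorname{avg}_Cw(a-p)|^2\le\frac{LKB\sigma^2}{\delta^2}\le\delta^4.$$

The vector $w(x)p(x)$ is nonnegative, has coordinate sum at most 1, and has largest coordinate $q(x)$. Therefore $|wp|^2\le q\le1$. Minkowski's and Jensen's inequalities now give

$$\sum_C\frac{|C|}s\mathbb E|\operatorname{avg}_Cwa|^2\le\Big(\sqrt{\operatorname{avg}_Sq}+\delta^2\Big)^2\le\operatorname{avg}_Sq+\delta. \tag{16}$$

**Step 3: the second term on the right.** For nonnegative functions, $\operatorname{avg}_S\le B\operatorname{avg}_V$. By (C3) and (14),

$$\operatorname{avg}_Sw^2\,\mathbb Eu^2\le B\operatorname{avg}_Sw^2P+\frac{B^2}{\delta^2}\operatorname{avg}_V|\mathbb EA-P|\le B\operatorname{avg}_Sw^2P+\delta. \tag{17}$$

Substituting (16) and (17) into (15) yields

$$\operatorname{avg}_S\big[2c\,wv-\gamma q-\lambda\kappa Bw^2P\big]\le c+\delta.$$

By the definition (9), it follows that

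$$\langle a^*,\phi\rangle\le\gamma\big(1-\operatorname{err}(h)\big)+c+\delta. \tag{18}$$

**Step 4: the value of the test at $p$.** We have

$$\langle p,\phi\rangle=\operatorname{avg}_V\big[\gamma(p_h-Pq)+2c\,Pwv-\lambda\kappa B(Pw)^2\big],$$

where $p_h(x)=p_{h(x)}(x)$. Since $Pw\le1$, the first term is nonnegative and the last is at least $-\lambda\kappa B$.

For the middle term, use $Pw=1-\delta w$, $\delta w\le1$, and $v\le P+|\mathbb EA-P|$. By (C4) and (14),

$$\operatorname{avg}_VPwv\ge1-\mu-\delta\operatorname{avg}_VwP-\operatorname{avg}_V|\mathbb EA-P|\ge1-\mu-2\delta.$$

As $c\le1$, we obtain

$$\langle p,\phi\rangle\ge2c-2\mu-4\delta-\lambda\kappa B. \tag{19}$$

Subtract (18) from (19), and use $c-\gamma-\lambda\kappa B=-\lambda\kappa r=-\gamma\kappa\rho$. The result is (11). ∎

## Appendix III: Proof of Theorem 1

Call a round *bad* if its classifier satisfies $\operatorname{err}(h)>\kappa\rho+(2\mu+6\delta)/\gamma$.

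**Step 1: a bad round finds a useful direction.** We claim that in every bad round,

$$\sum_{\psi\in\Psi}\langle a^*-p,\psi\rangle^2\ge\sigma^2/4. \tag{20}$$

In Case A, Lemma 2 gives $\langle p-a^*,\phi\rangle>\delta$. Also

$$|\phi_i(x)|\le1+2B/\delta+B/\delta\le4B/\delta,$$

so $\|\phi\|\le4B\sqrt K/\delta$. Hence

$$\big\langle p-a^*,\phi/\|\phi\|\big\rangle\ge\frac{\delta^2}{4B\sqrt K}\ge\frac\sigma2.$$

In Case B, let $(\theta_j,\psi_j)$ be the eigenpairs of $\Theta$. The true pair is feasible, so

$$\sum_j\theta_j\langle a^*-p,\psi_j\rangle^2\ge\sigma^2/2.$$

Both $a^*$ and $p$ are nonnegative with squared norm at most $B$, so $\|a^*-p\|^2\le2B$. The eigenvalues below $\sigma^2/(8B)$ therefore contribute at most $\sigma^2/4$. The remaining eigenvalues are at most 1, which proves (20).

**Step 2: few rounds are bad.** In both cases $|\Psi|\le8B/\sigma^2$. Given the past, each $\hat e_\psi$ has mean $\langle a^*,\psi\rangle$ and variance at most

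$$\frac{\operatorname{avg}_S\psi_{y(x)}(x)^2}{m_0}\le\frac B{m_0}.$$

The set $\Psi$ is orthonormal, and projection onto $\mathcal P$ does not increase the distance to $a^*\in\mathcal P$. Given the past, the next iterate $p'$ thus satisfies

$$\mathbb E\|p'-a^*\|^2\le\|p-a^*\|^2-\sum_{\psi\in\Psi}\langle a^*-p,\psi\rangle^2+\frac{8B^2}{\sigma^2m_0}.$$

The initial squared distance is at most $B$. Summing over the rounds and applying (20), the expected fraction of bad rounds is at most

$$\frac4{\sigma^2}\Big(\frac BT+\frac{8B^2}{\sigma^2m_0}\Big)\le2\delta.$$

The output therefore has expected error at most $\kappa\rho+(2\mu+8\delta)/\gamma$, which implies (4). The number of labels is $Tm_0=O(L^6B^{15}\delta^{-20})$.

**Step 3: running time.** To work in finite precision, relax every linear constraint in (C1)–(C4) by $\delta^3$. The true moment matrix, with a small multiple of the identity added to its $(a,b)$ block, is then strictly feasible. Within the affine space of matrices with first diagonal entry 1, the feasible set contains a ball of inverse-polynomial radius and lies in a ball of polynomial radius. It also has a polynomial-time separation oracle.

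On such a set, the ellipsoid method solves convex optimization problems to any inverse-polynomial accuracy in polynomial time [21]. It solves the left side of (8), and it evaluates and maximizes the concave function of $\Theta$ on the right side. Accuracy $\sigma^2/8$ suffices to obtain Case A or Case B.

It remains to account for the relaxation. Since $w\le1/\delta$, the uses of (C1) on edges, (C1) on the diagonal, (C2), and the first inequality of (C3) lose at most $\delta$, $\lambda\delta$, $\gamma\delta$, and $\lambda\delta$ in (18), respectively. The other constraints lose at most $4\delta^3$ in (19). The bound $|\phi_i|\le4B/\delta$ still holds.

Thus (11) loses at most a further $4\delta$. Raising the threshold for bad rounds accordingly gives the final bound $\kappa\rho+(2\mu+12\delta)/\gamma$. Since $\varepsilon=20\delta/\gamma$, this implies (4) with room for rounding errors. ∎

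## Appendix IV: Proof of Theorem 2

The claim is trivial for $\gamma=1$, so assume $\gamma<1$. We first construct a graph on which $k\ge2$ categories cannot be distinguished.

**Step 1: a small Markov chain.** Fix a rational $\eta_0\in(\gamma,1)$ and put $\alpha=1-\eta_0$. Take a finite alphabet $\Omega$ in which a fraction $\eta_0$ of the symbols are *blank* and a fraction $\alpha/k$ have each color $i\in[k]$.

Define $z(\omega)=e_i-\mathbf 1/k\in\mathbb R^k$ for a symbol of color $i$, and $z(\omega)=0$ for a blank. Put

$$Q(\omega,\omega')=\frac{1+k\,z(\omega)\cdot z(\omega')}{|\Omega|}.$$

The numerator is $k$ for equal colors, 0 for different colors, and 1 if either symbol is blank. Since $\operatorname{avg}_\Omega z=0$, the matrix $Q$ is symmetric and stochastic. Moreover,

$$k\operatorname{avg}_\Omega zz^\top=\alpha\,(I-\mathbf 1\mathbf 1^\top/k).$$

Hence the eigenvalues of $Q$ on the complement of the constants belong to $\{0,\alpha\}$.

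**Step 2: many tasks on one graph.** Let $V=\Omega^M$. Join two words unless some coordinate carries two different colors in them. For each $j\in[M]$, define a task in which $x$ has category $i$ if $x_j$ has color $i$, and is unknown if $x_j$ is blank.

Each task has mismatch proportion $\eta_0$, and no edge joins two of its categories. On category $i$, let $W$ resample coordinate $j$ uniformly among the symbols of color $i$, and apply $Q$ independently to every other coordinate.

This matrix is symmetric, stochastic, and supported on pairs $x\sim x'$. It is a tensor product, so its nontrivial eigenvalues lie in $[0,\alpha]\subseteq[0,1-\gamma]$. Each category is therefore a cluster with gap $\gamma$. The same argument applies to the unknown instances.

**Step 3: the labels reveal almost nothing.** Choose $j$ uniformly. Let $(X_\ell,Y_\ell)_{\ell\le m+1}$ be the $m$ labeled instances together with an independent test instance from the target set.

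Compare their joint law with a reference law under which all $X_\ell\in V$ and $Y_\ell\in[k]$ are independent and uniform. The likelihood ratio is

$$\frac1M\sum_{j=1}^M\ \prod_{\ell=1}^{m+1}\frac k\alpha\,\mathbf 1\{(X_\ell)_j\text{ has color }Y_\ell\}.$$

Under the reference law, and given the $Y_\ell$, the $M$ products are independent. Each has mean 1 and second moment $(k/\alpha)^{m+1}$. By the Cauchy–Schwarz inequality, the total variation distance between the two laws is at most $\frac12\sqrt{(k/\alpha)^{m+1}/M}$.

Under the reference law, any prediction of $Y_{m+1}$ from the other variables fails with probability at least $1-1/k$. The graph does not depend on $j$. Thus every learner has average error at least

$$1-\frac1k-\frac12\sqrt{\frac{(k/\alpha)^{m+1}}M}. \tag{21}$$

For part i), take $k=K$ and $\eta_0\le\eta$, and let $M\to\infty$. Random guessing gives the matching upper bound.

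**Step 4: padding.** For part ii), take $k=K-1$. Put $r_0=\eta_0/(1-\eta_0)$ and $\theta=\min\{1,r/r_0\}$. Let $s_0$ be the number of target instances constructed so far.

Add an isolated clique of category $K$, of the smallest positive size that brings the number of target instances to at least $s_0/\theta$. A clique is a cluster with gap 1. The ratio of unknown to target instances is now at most $r_0\theta\le r$, so all the padded tasks belong to $\mathcal T(\eta,\gamma,K)$.

As $M\to\infty$, the share of the original instances in the target set tends to $\theta$. A labeled sample of size $m$ from the padded task can be simulated from one of the original task. Hence (21) still bounds the average error on the original instances, and

$$\mathcal E_m\ge\theta\Big(1-\frac1{K-1}\Big).$$

Finally, let $\eta_0\downarrow\gamma$, so that $\theta\to\min\{1,\rho\}$. ∎

## Appendix V: Proof of Theorem 3

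We use the following consequence of Friedman's theorem [22]. For every even $D\ge4$ and all sufficiently large $N$, there is a simple $D$-regular graph $H$ on $N$ vertices whose second largest adjacency eigenvalue is at most $3\sqrt D$.

Fix a rational $r_0\in(2\gamma,1)$. Choose an even $D\geq4$ and a positive integer $d$ such that

$$\frac D{2d+D}=r_0,\qquad\frac{r_0}2\Big(1-\frac3{\sqrt D}\Big)\ge\gamma.$$

Put $Z=d+D/2$, and let $H$ be as above.

**Step 1: the tasks.** A *token* is a pair $(j,\tau)$, where $j$ is a vertex of $H$ and $\tau\in\{\pm1\}$. The pool contains two kinds of instances:

- for each token, $d$ instances that carry that token alone;
- for each edge $jj'$ of $H$ and each pair of signs $\tau,\tau'$, one instance that carries $(j,\tau)$ and $(j',\tau')$.

Two instances are adjacent if they share a token.

Given $\xi\in\{\pm1\}^N$, give the token $(j,\tau)$ color 1 if $\tau=\xi_j$, and color 2 otherwise. An instance has category $i$ if all its tokens have color $i$. It is unknown if it carries both colors.

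No edge joins the two categories. Each category has $NZ$ instances, and there are $ND$ unknown instances. The ratio of unknown to target instances is therefore $D/(2Z)=r_0$.

**Step 2: the gap.** Fix a category. Let $F$ be the matrix whose rows are its instances and whose columns are its $N$ tokens, with each row uniform on the tokens of that instance. Its row sums are 1 and its column sums are $Z$.

Consequently, $W=FF^\top/Z$ is symmetric, stochastic, positive semidefinite, and supported on pairs $x\sim x'$. Its nonzero eigenvalues are those of

$$\frac{F^\top F}Z=\frac{(d+D/4)I+A_H/4}Z,$$

where $A_H$ is the adjacency matrix of $H$. Its gap is thus at least

$$\frac{D-3\sqrt D}{4Z}=\frac{r_0}2\Big(1-\frac3{\sqrt D}\Big)\ge\gamma.$$

**Step 3: the error.** Choose $\xi$ uniformly. A uniform target instance can be generated by first drawing a *position*, which is a vertex of $H$ with a copy index or an edge of $H$, and then drawing a uniform category. Both draws are independent of $\xi$. The instance is determined by them and by the entries of $\xi$ at its position.

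The labeled sample involves at most $2m$ vertices of $H$. A test position involves any given vertex with probability $(d+D)/(NZ)\le2/N$. It therefore avoids all the sampled vertices with probability at least $1-4m/N$.

On this event, flip both the test category and the entries of $\xi$ at the test position. This map preserves the probability law, the graph, the labeled sample, and the test instance. The test label is therefore uniform on two values given everything that the learner sees. The average error is at least $\frac12(1-4m/N)$.

**Step 4: padding.** If $r>2\gamma$, choose $r_0\le r$. The tasks already satisfy the mismatch bound and use only two categories.

Otherwise, add a clique of a third category as in Appendix IV. The average error is then at least

$$\frac12\Big(\frac r{r_0}-o(1)\Big)\Big(1-\frac{4m}N\Big)\qquad(N\to\infty),$$

and we choose $r_0$ sufficiently close to $2\gamma$.

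In both cases $n=O(N)$, with a constant depending only on $\eta$, $\gamma$, and $\varepsilon$. Taking $c_0$ small and $N$ large proves the first inequality of (7). The second follows from $\rho\le r/\gamma$. ∎

## References

[1] M.-F. Balcan, A. Blum, and K. Yang, "Co-training and expansion: Towards bridging theory and practice," in *NeurIPS*, 2004.

[2] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," in *ICLR*, 2021.

[3] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma, "Provable guarantees for self-supervised deep learning with spectral contrastive loss," in *NeurIPS*, 2021.

[4] A. Oliver, A. Odena, C. Raffel, E. D. Cubuk, and I. Goodfellow, "Realistic evaluation of deep semi-supervised learning algorithms," in *NeurIPS*, 2018.

[5] P. Du, S. Zhao, P. Tan, Z. Sheng, Z. Gan, H. Chen, and C. Li, "Towards a theoretical understanding of semi-supervised learning under class distribution mismatch," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2025.

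[6] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *ICML*, 2003.

[7] K. Sohn *et al.*, "FixMatch: Simplifying semi-supervised learning with consistency and confidence," in *NeurIPS*, 2020.

[8] L.-Z. Guo, Z.-Y. Zhang, Y. Jiang, Y.-F. Li, and Z.-H. Zhou, "Safe deep semi-supervised learning for unseen-class unlabeled data," in *ICML*, 2020.

[9] Y. Chen, X. Zhu, W. Li, and S. Gong, "Semi-supervised learning under class distribution mismatch," in *AAAI*, 2020.

[10] Y. Yang *et al.*, "Robust semi-supervised learning by wisely leveraging open-set data," arXiv:2405.06979, 2024.

[11] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *STOC*, 2017.

[12] M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, and S. Lattanzi, "Active learning on adversarially corrupted graphs," arXiv:2607.04869, 2026.

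[13] W. H. Haemers, "Interlacing eigenvalues and graphs," *Linear Algebra and its Applications*, vol. 226–228, pp. 593–616, 1995.

[14] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *FOCS*, 2011.

[15] M. Bafna, J.-T. Hsieh, and P. K. Kothari, "Rounding large independent sets on expanders," in *STOC*, 2025.

[16] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *CCC*, 2009.

[17] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *ICML*, 2018.

[18] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *FOCS*, 2016.

[19] N. Alon, I. Dinur, E. Friedgut, and B. Sudakov, "Graph products, Fourier analysis and spectral techniques," *Geometric and Functional Analysis*, vol. 14, pp. 913–940, 2004.

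[20] I. Dinur, E. Mossel, and O. Regev, "Conditional hardness for approximate coloring," *SIAM Journal on Computing*, vol. 39, no. 3, pp. 843–873, 2009.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the American Mathematical Society*, vol. 195, no. 910, 2008.
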